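\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,natbib}
\usepackage[]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\operatorname{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{A precision threshold for improving censoring estimators of heavy-tailed count distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The censoring estimator of a discrete stable law with index $a<1$ is computed from two empirical moments and a censoring level, which is found by equating the empirical generating function to a target and is capped at $1/2$. We show that no function of the first $cn^{1/(1+a)}$ binary digits of these statistics is asymptotically more efficient. For almost every target, if the cap is inactive, $Cn^{1/(1+a)}$ digits of the level alone give a strictly better estimator, and any larger order of digits carries the full Fisher information. The underlying information bounds hold for regular count families with probabilities of order $x^{-1-a}$.
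\end{abstract}

\section{Introduction}
\label{sec:intro}
Several models for heavy-tailed counts have a simple probability generating function (p.g.f.) and an awkward probability mass function (p.m.f.). The main example is the discrete stable family $\mathcal{DS}(a,\lambda)$ of \cite{Steutel}, which is commonly fitted through the empirical p.g.f.\ $\widehat g$ (see \citealp{Marcheselli}, \citealp{Doray}). \cite{DiNoia} censor the data by a geometric random variable (r.v.) with parameter $p$ and match moments. They take the largest level $p_*\le1/2$ with $\widehat g(1-p_*)\ge\tau$, for the target $\tau=1/e$, and obtain explicit, asymptotically normal estimators from the statistics
\begin{equation}\label{three}
p_*,\qquad n^{-1}\sum_{i=1}^n(1-p_*)^{X_i},\qquad n^{-1}\sum_{i=1}^nX_i(1-p_*)^{X_i}.
\end{equation}
\cite{Barabesi} carry the method over to positive r.v.s and to higher moments.

We ask how far these estimators can be improved by making better use of \eqref{three}. Competitors include maximum likelihood and Bayes estimators based on the exact law of \eqref{three}, so they cannot be assumed smooth. In fact, the bound suggested by the central limit theorem is false. If $p_*<1/2$, then $1-p_*$ is transcendental because $e$ is, so $p_*$ determines the polynomial $\widehat g$ and hence the sample up to order. The answer must therefore depend on the precision with which \eqref{three} is recorded.

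For $a<1$ we prove the following. For every $\lambda$ and every target, including $1/e$, the censoring estimator is optimal in the H\'ajek--Le Cam sense among all functions of the first $cn^{1/(1+a)}$ binary digits of \eqref{three}. When $\lambda<2^a\log(1/\tau)$ it stays optimal at infinite precision. When $\lambda>2^a\log(1/\tau)$, the order $n^{1/(1+a)}$ is sharp for almost every target: we construct a strictly better estimator from $Cn^{1/(1+a)}$ digits of $p_*$, and its covariance can be brought arbitrarily close to the Cram\'er--Rao bound by increasing $C$. For the particular target $1/e$ our converse is weaker, and needs a number of digits of larger order than $n^{3/a}\log n$.

The closest earlier results concern inference from a summary statistic. \cite{Hansen} gives the best covariance among generalized moment estimators, and \cite{LeCamYang} study when local asymptotic normality is inherited by a coarser observation. \cite{Clarke} and \cite{Li} show that exact inference from a summary agrees with inference from its normal limit, under conditions which provide a local limit theorem. The latter paper, for instance, assumes that the summary has a density close to the normal one. The statistics \eqref{three} have no density and do not lie on a fixed lattice. For discrete summands, normal approximations at scales polynomial in $n$ are available (\citealp{Angst}, \citealp{Bobkov}), but our lower bound needs the scale $\exp(-cn^{1/(1+a)})$. We reach it by adapting the counting argument of \cite{Erdos} and \cite{Kahane} for Bernoulli convolutions (see \citealp{Peres}). That argument leaves out a small set of levels, and the randomness of $p_*$ is what makes the bound valid at every parameter value. The converse uses two known ideas: one precise real measurement can identify an integer vector \citep{Gamarnik}, and one may decode by choosing the simplest compatible object \citep{Jalali}.

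Section \ref{sec:general} treats general power-tailed families and any fixed number of censored moments. Section \ref{sec:stable} applies the results to discrete stable laws, and Section \ref{sec:disc} discusses their limits. The proofs are collected in the Appendix.

\section{Information in the censoring statistics}
\label{sec:general}
Let $(f_\theta)_{\theta\in\Theta}$ be a family of p.m.f.s on $\mathbb N_0$, with $\Theta\subset\R^d$ open. Fix $\theta_0\in\Theta$, write $f=f_{\theta_0}$ and let $g$ be its p.g.f. Probabilities refer to $\theta_0$ unless otherwise indicated. Throughout this section we assume the following.
\begin{itemize}
\item[(A1)] The family is differentiable in quadratic mean at $\theta_0$, with score $\ell$ and Fisher information $I=\E[\ell(X)\ell(X)^\top]$.
\item[(A2)] There are $a,c_1,c_2>0$ such that $c_1(1+x)^{-1-a}\le f(x)\le c_2(1+x)^{-1-a}$ for all $x\in\mathbb N_0$.
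\end{itemize}
For a random sample $X_1,\dots,X_n$, let $N_x$ be the number of observations equal to $x$, and call $N=(N_x)_{x\ge0}$ the \emph{histogram}. Put
$$M_n=n^{1/(1+a)}.$$
For fixed $k\ge1$ and $s=1-p\in\,]0,1[$, define
$$\psi_s(x)=(s^x,xs^x,\dots,x^{k-1}s^x)^\top,\qquad \widehat m(s)=n^{-1}\sum_{i=1}^n\psi_s(X_i),\qquad m(s)=\E[\psi_s(X)],$$
with components numbered from $0$ to $k-1$. Thus $\widehat m_0=\widehat g$. For $j\ge1$, $m_j(1-p)$ is the $j$-th moment of the censored r.v.\ $X\mathbf 1_{\{X<T_p\}}$, where $T_p$ is an independent geometric r.v.\ with parameter $p$. The covariance matrix $\Gamma_k(s)$ of $\psi_s(X)$ is nonsingular because $f>0$. The information in the normal limit of $\widehat m(s)$ is
$$J_k(s)=D_k(s)^\top\Gamma_k(s)^{-1}D_k(s),\qquad D_k(s)=\E[\psi_s(X)\ell(X)^\top].$$
More generally, let $L^2_0$ be the space of real centered functions in $L^2(f)$. For a closed subspace $V$, let $J(V)$ be the covariance matrix of the componentwise projection of $\ell$ on $V$. Then $J_k(s)=J(V_k(s))$, where $V_k(s)$ is spanned by the components of $\psi_s-m(s)$.

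We say that a sequence of statistics $R_n$ \emph{has information} $J$ if there are functions $\Delta_n$ of $R_n$, converging in distribution to $\mathcal N(0,J)$, such that the laws $P^{R_n}_\theta$ of $R_n$ satisfy
$$\log\frac{dP^{R_n}_{\theta_0+h/\sqrt n}}{dP^{R_n}_{\theta_0}}(R_n)=h^\top\Delta_n-\frac12h^\top Jh+o_P(1)\qquad\text{for every }h\in\R^d.$$
If $J$ is nonsingular, the convolution and local asymptotic minimax theorems apply \citep[Theorems 3.11.2 and 3.11.5]{VW}. The limit law of any regular estimator based on $R_n$ is then $\mathcal N(0,J^{-1})$ convolved with another law. Moreover, any estimator $T_n$ based on $R_n$, regular or not, satisfies
\begin{equation}\label{lam}
\sup_{\mathcal H}\,\liminf_n\,\max_{h\in\mathcal H}\E_{\theta_0+h/\sqrt n}\big[w\big(\sqrt n(T_n-\theta_0)-h\big)\big]\ge\int w\,d\mathcal N(0,J^{-1}).
\end{equation}
Here $\mathcal H$ ranges over the finite subsets of $\R^d$, and $w\ge0$ is any loss with closed, convex and symmetric sublevel sets.

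We begin with a level fixed in advance and moments known exactly, since the case $p=1/2$ is needed for the data-driven rule.

\begin{prop}\label{exact}
Let $s\in\,]0,1[$ be algebraic. Let $V$ be spanned by the centered real and imaginary parts of the functions $x\mapsto x^j\sigma^x$ which belong to $L^2(f)$, where $0\le j<k$ and $\sigma$ ranges over the roots of the minimal polynomial of $s$. Then $\widehat m(s)$ has information $J(V)$. In particular, it has information $J_k(s)$ if $s$ is rational.
\end{prop}

Now fix a target $\tau\in\,]0,1[$ and define
$$s_*=1-p_*=\min\{s\in[1/2,1]:\widehat g(s)\ge\tau\},\qquad s_0=\min\{s\in[1/2,1]:g(s)\ge\tau\}.$$
Let $[t]_b=2^{-b}\lfloor2^bt\rfloor$ be the truncation of $t$ to $b$ binary digits, applied componentwise to vectors, with $[t]_\infty=t$. The recorded statistic is
$$R_{n,b}=\big[\big(p_*,\widehat m(s_*)\big)\big]_b .$$
The next proposition is our main lower bound.

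\begin{prop}\label{lower}
For every $\tau\in\,]0,1[$ and $k\ge1$ there is $c=c(f,\tau,k)>0$ such that $R_{n,b_n}$ has information $J_k(s_0)$ whenever
$$\log_2n\le b_n\le cM_n\qquad\text{for all large }n.$$
If $g(1/2)>\tau$, the same holds for all $b_n\ge\log_2n$, including $b_n=\infty$.
\end{prop}

A coarser truncation is a function of a finer one, so the resulting bounds on estimators also hold when $b_n<\log_2n$.

To show that the order $M_n$ cannot be increased, we construct a decoder. If a histogram $N$ has occupied values $x_1<\dots<x_q$, put $x_0=-1$ and define its \emph{height} by
$$H(N)=\prod_{i=1}^q2\,(x_i-x_{i-1})\,N_{x_i}.$$
Up to a constant factor, $\log H(N)$ is the length of the code of \cite{Elias} for the gaps and the counts. Given $n$ and $[p_*]_b$, let $N^\sharp$ be a histogram of least height among those of size $n$ which produce this value of $[p_*]_b$, ties being broken by a fixed rule. Let $s^\sharp$ and $\widehat m^\sharp_j$ be the analogues of $s_*$ and $\widehat m_j$ computed from $N^\sharp$. This construction does not use the model.

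\begin{prop}\label{upper}
There is a Lebesgue null set $\mathcal T\subset\,]0,1[$, the same for all families, and a constant $C=C(a,c_2)$, such that the following holds for $\tau\notin\mathcal T$ with $\tau>g(1/2)$.
\begin{itemize}
\item[(i)] If $r\ge1$ is a fixed integer and $b_n\ge CrM_n$, then
$$\widehat m_j^\sharp(s^\sharp)-\widehat m_j(s_*)=O_P(1/n),\qquad j=0,\dots,r.$$
\item[(ii)] If $b_n/M_n\to\infty$, then $[p_*]_{b_n}$ has information $I$.
\end{itemize}
\end{prop}

In other words, each further block of $CM_n$ digits of $p_*$ reveals at least one more censored moment. We do not know whether $1/e$ can be excluded from $\mathcal T$. For this target a transcendence measure gives a converse with a larger power of $n$.

\begin{prop}\label{euler}
Let $\tau=1/e>g(1/2)$ and $b_n/(n^{3/a}\log n)\to\infty$. Among the histograms of size $n$ which produce the observed value of $[p_*]_{b_n}$, choose one whose largest occupied value is smallest. It equals $N$ with probability tending to one. In particular, $[p_*]_{b_n}$ has information $I$.
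\end{prop}

\section{Efficiency bounds for the discrete stable family}
\label{sec:stable}
Let $\theta=(a,\lambda)\in\,]0,1[\,\times\,]0,\infty[$ and $g(s)=\exp(-\lambda(1-s)^a)$. Then $g(1/2)<\tau$ if and only if $\lambda>2^a\log(1/\tau)$. The censoring estimator $\widehat\theta=(\widehat a,\widehat\lambda)$ is
\begin{equation}\label{estimator}
\widehat a=-\frac{p_*\,\widehat m_1(s_*)}{s_*\,\widehat m_0(s_*)\log\widehat m_0(s_*)},\qquad
\widehat\lambda=-p_*^{-\widehat a}\log\widehat m_0(s_*).
\end{equation}
For $\tau=1/e$ this is the estimator of \cite{DiNoia}, who prove its asymptotic normality for $\lambda\ne2^a$. Estimators may be defined arbitrarily on the events, of vanishing probability, where their formulas make no sense.

\begin{prop}\label{stable}
The discrete stable family satisfies (A1) and (A2) at every $(a,\lambda)$ with $a<1$. For every $\tau\in\,]0,1[$, the estimator $\widehat\theta$ is regular and asymptotically normal with covariance matrix $\Sigma=J_2(s_0)^{-1}$. This remains true if it is computed from $R_{n,b_n}$ with $k=2$ and $b_n\ge\log_2n$. The matrix $\Sigma-I^{-1}$ is positive definite, and $J_k(s_0)\to I$ as $k\to\infty$.
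\end{prop}

Thus the censoring estimator falls short of the Cram\'er--Rao bound for every nonzero linear combination of $a$ and $\lambda$. To recover the loss, let $\theta^\sharp$ be \eqref{estimator} computed from $N^\sharp$, and for $k\ge2$ set
\begin{equation}\label{onestep}
\widetilde\theta_k=\theta^\sharp+J_k^{-1}D_k^\top\Gamma_k^{-1}\big(\widehat m^\sharp(s^\sharp)-m\big),
\end{equation}
where $J_k,D_k,\Gamma_k$ and $m$ are evaluated at the parameter $\theta^\sharp$ and the point $s^\sharp$. These quantities involve only derivatives of the p.g.f.\ at $s^\sharp$ and $(s^\sharp)^2$. The data enter \eqref{onestep} only through $[p_*]_{b_n}$.

\begin{cor}\label{cor}
Let $a\in\,]0,1[$ and $\lambda>0$.
\begin{itemize}
\item[(i)] For every $\tau\in\,]0,1[$ there is $c>0$ with the following property. If $b_n\le cn^{1/(1+a)}$, every estimator based on $b_n$ binary digits of \eqref{three} satisfies \eqref{lam} with $J^{-1}=\Sigma$, and every regular one has a limit law with $\mathcal N(0,\Sigma)$ as a convolution factor. If $\lambda<2^a\log(1/\tau)$, this holds with no restriction on $b_n$.
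\item[(ii)] Let $\tau\notin\mathcal T$ and $\lambda>2^a\log(1/\tau)$. There is $C$ such that, for fixed $k\ge2$ and $b_n\ge Ckn^{1/(1+a)}$, the estimator $\widetilde\theta_k$ is regular and asymptotically normal with covariance matrix $\Sigma_k=J_k(s_0)^{-1}$. Moreover, $\Sigma_k\to I^{-1}$, and $\Sigma-\Sigma_k$ is positive definite for all large $k$.
\item[(iii)] Let $\tau=1/e$, $\lambda>2^a$ and $b_n/(n^{3/a}\log n)\to\infty$. The conclusions of (ii) hold if $N^\sharp$ is replaced by the histogram of Proposition \ref{euler}.
\end{itemize}
\end{cor}

\section{Discussion}
\label{sec:disc}
The result with practical content is the lower bound. Unless the number of recorded digits grows like a power of $n$, no reprocessing of the three censoring statistics gives a first-order gain over the closed formulas \eqref{estimator}. This covers simulation-based methods and estimators learned from these summaries, however irregular they are. A gain requires further statistics of the sample. The estimator \eqref{onestep} shows that the bound is sharp in order, but it rests on an exhaustive search and is not meant for applications.

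Some questions remain open. We do not identify a sharp constant between $c$ and $C$, nor decide whether a fixed multiple of $n^{1/(1+a)}$ digits already carries all the Fisher information. For $\tau=1/e$ and $\lambda>2^a$, the exponent of the threshold is only shown to lie between $1/(1+a)$ and $3/a$. Finally, the Poisson case $a=1$ violates (A2) and is not covered.

\appendix
\section*{Appendix}
\section{Proofs}

Positive constants $c,C$ may change from line to line. We write $S$ for the shift $(Su)(x)=u(x+1)$, $\|\cdot\|$ for the norm of $L^2(f)$, and $G_n(u)=n^{-1/2}\sum_{i=1}^nu(X_i)$ for $u\in L^2_0$. On a compact interval $K\subset\,]0,1[$, each derivative of $s\mapsto\psi_s(x)$ is bounded uniformly in $x$. Hence each derivative of $\widehat m$ is bounded on $K$ by a deterministic constant.

Given statistics $R_n$, call $u\in L^2_0$ \emph{visible} if $G_n(u)$ equals a function of $R_n$ up to $o_P(1)$. Call it \emph{masked} if, for every real $t$,
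$$\sup_{|\phi|\le1}\Big|\E\big[\big(e^{itG_n(u)}-e^{-t^2\|u\|^2/2}\big)\phi(R_n)\big]\Big|\to0.$$
This says that $\E[e^{itG_n(u)}\mid R_n]\to e^{-t^2\|u\|^2/2}$ in $L^1$. Since $\E[(G_n(u)-G_n(v))^2]=\|u-v\|^2$, both properties pass to limits in $L^2_0$. The following lemma is a conditioning argument of the kind used by \cite{LeCamYang}.

\begin{lem}\label{projection}
Let $V$ be a closed subspace of $L^2_0$. If all elements of $V$ are visible and all elements of its orthogonal complement $V^\perp$ in $L_0^2$ are masked, then $R_n$ has information $J(V)$.
\end{lem}

\begin{proof}
Let $\Pi$ be the projection on $V$, and let $\Delta_n=G_n(\Pi\ell)+o_P(1)$ be a function of $R_n$. Fix $h$ and put $v=h^\top\Pi\ell$ and $u=h^\top\ell-v$. The likelihood ratio $\Lambda_n$ of the whole sample has mean one because $f>0$, and that of $R_n$ is $\E[\Lambda_n\mid R_n]$. By (A1) and Theorem 7.2 of \cite{vdV},
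$$\Lambda_n=A_nB_n+o_P(1),\qquad A_n=e^{h^\top\Delta_n-\|v\|^2/2},\qquad B_n=e^{G_n(u)-\|u\|^2/2}.$$
Since $u$ is masked, approximation by trigonometric polynomials and tightness show that $\E[\chi(G_n(u))\mid R_n]\to\int\chi\,d\mathcal N(0,\|u\|^2)$ in probability for bounded continuous $\chi$. So, for $T>0$, $\E[B_n\wedge T\mid R_n]$ tends in probability to a constant $\beta_T$, and $\beta_T\to1$ as $T\to\infty$.

The positive part of $(A_n\wedge T)(B_n\wedge T)-\Lambda_n$ is bounded and is $o_P(1)$. It follows that $\E[\Lambda_n\mid R_n]\ge(A_n\wedge T)\beta_T-o_P(1)$ for every $T$, and hence
$$\E[\Lambda_n\mid R_n]\ge A_n-o_P(1).$$
The left side has mean one, and $A_n$ converges in distribution to a positive r.v.\ with mean one. Therefore $\E[\Lambda_n\mid R_n]=A_n+o_P(1)$, and it remains to take logarithms.
\end{proof}

\subsection*{Proof of Proposition \ref{exact}}
Let $R_n=\widehat m(s)$ and let $\mu\in\Z[z]$ be the minimal polynomial of $s$. For a root $\sigma$ of $\mu$, the embedding of $\mathbb Q(s)$ in $\mathbb C$ which sends $s$ to $\sigma$ sends $\sum_iX_i^js^{X_i}$ to $\sum_iX_i^j\sigma^{X_i}$. So every element of $V$ is visible.

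Put $A(z)=(z-1)\mu(z)^k$. Let $\mathcal U\subset L^2_0$ be the space of functions $u$ such that
$$\sum_xf(x)u(x)z^x=A(z)B(z)\qquad\text{for some real polynomial }B.$$
Its orthogonal complement in $L^2(f)$ is $\{w\in L^2(f):A(S)w=0\}$. By (A2) this space is invariant under $S$, so its complexification is the full solution space of the recurrence given by a divisor of $A$. It is thus spanned by the constants and by those $x^j\sigma^x$, $j<k$, which lie in $L^2(f)$. Hence $\mathcal U$ is dense in $V^\perp$, and by Lemma \ref{projection} it suffices to show that each $u\in\mathcal U$ is masked.

Fix $t\in\R$. Round the coefficients of $t\sqrt nB$ down to integers, multiply by $A$, and call the resulting coefficients $v_x$. They are integers, vanish outside a fixed finite set, and satisfy
$$v_x=t\sqrt nf(x)u(x)+O(1),\qquad\sum_xv_x=0,\qquad\sum_xv_x\psi_s(x)=0.$$
Adding $v$ to a histogram therefore changes neither its size nor $R_n$. Let $\pi_n$ be the multinomial p.m.f.\ of $N$, equal to zero at vectors with a negative entry, and put $\Lambda_n'=\pi_n(N-v)/\pi_n(N)$. A change of summation variable gives
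$$\E[\Lambda_n'\phi(R_n)]=\E[\phi(R_n)\mathbf 1_{\{N+v\ge0\}}]$$
for bounded $\phi$. Since $P(N+v\ge0)\to1$, we get $\E[\Lambda_n'\mid R_n]\to1$ in $L^1$. On the other hand, with probability tending to one,
\begin{align*}
\log\Lambda_n'&=\sum_x\log\frac{N_x!}{(N_x-v_x)!\,(nf(x))^{v_x}}
=\sum_x\frac{v_x(N_x-nf(x))-v_x^2/2}{nf(x)}+o_P(1)\\
&=tG_n(u)-t^2\|u\|^2/2+o_P(1).
\end{align*}
Both $\Lambda_n'$ and $\exp(tG_n(u)-t^2\|u\|^2/2)$ are nonnegative and have means tending to one, the latter because $u$ is bounded. Their common limit law has mean one. They are thus uniformly integrable, and their difference tends to zero in $L^1$. So $\E[e^{tG_n(u)}\mid R_n]\to e^{t^2\|u\|^2/2}$ in $L^1$.

Every subsequence has a further subsequence along which this convergence holds almost surely for all rational $t$. Along it, the conditional law of $G_n(u)$ given $R_n$ converges weakly to $\mathcal N(0,\|u\|^2)$ almost surely. Hence $u$ is masked.\qed

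\subsection*{Proof of Proposition \ref{lower}}
We first show that $\xi^\top\psi_s(x)$ is often far from the integers, then deduce a local limit theorem, and finally apply it at the random point $s_*$. Let $\langle t\rangle$ be the distance from $t$ to $\Z$, and put
$$\mathcal E(s,\xi)=\sum_{x\ge0}(1+x)^{-1-a}\langle\xi^\top\psi_s(x)\rangle^2,\qquad\xi\in\R^k.$$
For a polynomial $q$ of degree less than $k$ we have
\begin{equation}\label{shift}
(S-s')\big(q(x)s^x\big)=(U_{s,s'}q)(x)\,s^x,\qquad U_{s,s'}=(s-s')+s(S-1).
\end{equation}
On these polynomials $(S-1)^k=0$. So, for distinct $s,s'\in\,]0,1]$, the map $U_{s,s'}$ is invertible and its inverse has norm at most $C|s-s'|^{-k}$. We identify a polynomial with its vector of coefficients.

\begin{lem}\label{counting}
Let $K\subset\,]0,1[$ be a compact interval. There are $c,C>0$, depending only on $K,k,a$, such that the following holds.
\begin{itemize}
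\item[(a)] $\mathcal E(s,\xi)\ge c\min(|\xi|^2,1)\,(\log(e+|\xi|))^{-1-a}$ for all $s\in K$ and $\xi\in\R^k$.
\item[(b)] For each integer $L\ge1$ there is a finite union of intervals $B_L$, of measure at most $Ce^{-cL}$, such that $\mathcal E(s,\xi)\ge cL^{-a}$ whenever $s\in K\setminus B_L$ and $e^L\le|\xi|\le e^{L+1}$.
\end{itemize}
\end{lem}

\begin{proof}
Write $u_x=\xi^\top\psi_s(x)$, and similarly $u'_x$ for a second pair $(s',\xi')$ with $s'\in K$. The difference $u-u'$ is annihilated by $(S-s)^k(S-s')^k$. Therefore, with $\beta=(2/\min K)^{2k}$,
\begin{equation}\label{backward}
|u_x-u'_x|\le\beta\max_{1\le i\le2k}|u_{x+i}-u'_{x+i}|.
\end{equation}
Put $\rho=1/(4\beta+4)$.

(a) If $|u_x|\le\rho$ for all $x$, then $\mathcal E(s,\xi)\ge c\sum_{x<k}u_x^2\ge c|\xi|^2$. Otherwise let $x$ be the last index with $|u_x|>\rho$, so that $x\le C\log(e+|\xi|)$. By \eqref{backward} with $\xi'=0$ we have $|u_x|\le\beta\rho<1/2$. Hence $\langle u_x\rangle>\rho$, and this one term gives the bound.

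(b) Choose an integer $C_0$, independent of $L$, such that $|u_x|\le\rho$ whenever $x\ge T=C_0L$, $s\in K$ and $|\xi|\le e^{L+1}$. Let $z_x$ be an integer nearest to $u_x$, and call $x$ \emph{marked} if $\langle u_x\rangle>\rho$. All marked indices are less than $T$, and $z_x=0$ for $x\ge T$. For $\varepsilon\in\,]0,1[$, call a pair $(s,\xi)$ with $s\in K$ and $e^L\le|\xi|\le e^{L+1}$ \emph{exceptional} if it has at most $\varepsilon T$ marked indices. Any other pair in this range satisfies $\mathcal E(s,\xi)\ge\varepsilon\rho^2T^{-a}$.

We count the sequences $(z_x)$ of exceptional pairs by fixing the marked set and moving down from $x=T-1$. Suppose two such pairs have $z_{x+i}=z'_{x+i}$ for $1\le i\le2k$. By \eqref{backward}, $|z_x-z'_x|\le\beta+1$, so there are at most $\beta+2$ choices for $z_x$. If none of $x,\dots,x+2k$ is marked, then $|z_x-z'_x|\le2\rho\beta+2\rho<1$, and there is only one choice. The number of sequences is thus at most
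$$\sum_{i\le\varepsilon T}\binom Ti(\beta+2)^{(2k+1)i}\le\Big(\frac{e(\beta+2)^{2k+1}}{\varepsilon}\Big)^{\varepsilon T}\le e^{L/(2k^2)},$$
provided that $\varepsilon$ is small enough, independently of $L$.

If two exceptional pairs with $s\ne s'$ have the same sequence $(z_x)$, then $|u_x-u'_x|\le1$ for all $x$. Hence $(S-s')^ku=(S-s')^k(u-u')$ is bounded by $2^k$. Evaluating at $x=0,\dots,k-1$ and using \eqref{shift} gives $|U_{s,s'}^k\xi|\le C$, so that
$$e^L\le|\xi|\le C|s-s'|^{-k^2}.$$
The points $s$ of exceptional pairs are therefore covered by at most $e^{L/(2k^2)}$ intervals of length $Ce^{-L/k^2}$. Let $B_L$ be their union.
\end{proof}

From now on $K\subset\,]0,1[$ is a compact interval with $s_0$ in its interior, $V=V_k(s_0)$, and $\varphi$ is the density of $\mathcal N(0,\Gamma_k(s_0))$. Put
$$L_n=\lceil\log^2n\rceil,\qquad F_n=\bigcup_{L\ge L_n}B_L,$$
so that $F_n$ has measure $o(n^{-1/2})$. Let $\kappa$ be the product of $k$ copies of the density $(1-\cos t)/(\pi t^2)$. Its Fourier transform $\widehat\kappa$ vanishes outside $[-1,1]^k$. Write $\kappa_\eta(z)=\eta^{-k}\kappa(z/\eta)$.

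\begin{lem}\label{local}
There is $c_0>0$ with the following property. If $e^{-c_0M_n}\le\eta=\eta_n\le1/n$, $u\in V^\perp$, $s_n\to s_0$ and $s_n\notin F_n$, then
$$\sup_{z\in\R^k}\Big|n^{-k/2}\E\big[e^{iG_n(u)}\kappa_\eta(z-\widehat m(s_n))\big]-e^{-\|u\|^2/2}\varphi\big(\sqrt n(z-m(s_n))\big)\Big|\to0.$$
\end{lem}

\begin{proof}
Write $s=s_n$ and
$$\Phi_n(\zeta)=\E\big[\exp\big(iG_n(u)+i\sqrt n\,\zeta^\top(\widehat m(s)-m(s))\big)\big].$$
By Fourier inversion it suffices to prove that
\begin{equation}\label{fourier}
\widehat\kappa(\eta\sqrt n\,\zeta)\,\Phi_n(\zeta)\to\exp\big(-\|u\|^2/2-\zeta^\top\Gamma_k(s_0)\zeta/2\big)\qquad\text{in }L^1(\R^k).
\end{equation}
Pointwise convergence follows from the central limit theorem, since $\psi_s\to\psi_{s_0}$ in $L^2(f)$ and $u\in V^\perp$.

Put $w=(u+\zeta^\top\psi_s)/(2\pi\sqrt n)$. From $1-\cos2\pi t\ge8\langle t\rangle^2$, the triangle inequality for $\langle\cdot\rangle$ and (A2),
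\begin{align*}
1-\big|\E[e^{2\pi iw(X)}]\big|^2&=\sum_{x,y}f(x)f(y)\big(1-\cos2\pi(w(x)-w(y))\big)\\
&\ge8f(0)\sum_xf(x)\langle w(x)-w(0)\rangle^2\\
&\ge c\sum_x(1+x)^{-1-a}\langle w(x+1)-w(x)\rangle^2 .
\end{align*}
By \eqref{shift},
$$w(x+1)-w(x)=\xi^\top\psi_s(x)+\frac{u(x+1)-u(x)}{2\pi\sqrt n},\qquad\xi=\frac{U_{s,1}\zeta}{2\pi\sqrt n}.$$
Since $\langle t+t'\rangle^2\ge\langle t\rangle^2/2-t'^2$, the last sum is at least $\mathcal E(s,\xi)/2-C\|u\|^2/n$. Consequently
$$|\Phi_n(\zeta)|\le e^{C\|u\|^2}\exp\big(-cn\,\mathcal E(s,\xi)\big),$$
where $c$ does not depend on $u$. The maps $U_{s,1}$ and their inverses are bounded uniformly on $K$, so $|\xi|$ is of order $|\zeta|/\sqrt n$ and $d\zeta\le Cn^{k/2}d\xi$.

On $\{|\xi|\le1\}$, Lemma \ref{counting}(a) gives the integrable bound $|\Phi_n(\zeta)|\le Ce^{-c|\zeta|^2}$. It also shows that the integral of $|\Phi_n|$ over $\{1<|\xi|\le e^{L_n}\}$ is at most
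$$Cn^{k/2}\exp\big(kL_n-cnL_n^{-1-a}\big)\to0.$$
For large $n$, the factor $\widehat\kappa(\eta\sqrt n\,\zeta)$ vanishes unless $|\xi|\le C/(n\eta)\le e^{c_0M_n}$. If $L_n\le L\le c_0M_n$ and $e^L\le|\xi|\le e^{L+1}$, then Lemma \ref{counting}(b) gives
$$n\,\mathcal E(s,\xi)\ge cnL^{-a}=cL(M_n/L)^{1+a}\ge cc_0^{-1-a}L.$$
If $c_0$ is small enough, it follows that $|\Phi_n(\zeta)|\le Ce^{-(k+1)L}$ on this shell. All these shells together contribute at most $Cn^{k/2}\sum_{L\ge L_n}e^{-L}\to0$. Dominated convergence on $\{|\xi|\le1\}$ now proves \eqref{fourier}.
\end{proof}

We prove the proposition with $c=c_0$ by applying Lemma \ref{projection} to $R_n=R_{n,b}$, where $b=b_n$.

\medskip\noindent\emph{Step 1: the elements of $V$ are visible.}
Since $\widehat g'\ge N_1/n$, the definitions of $s_*$ and $s_0$ give
$$|s_*-s_0|\,N_1/n\le|\widehat g(s_0)-g(s_0)|.$$
So $s_*-s_0=O_P(n^{-1/2})$. Taylor's formula and the law of large numbers for $\widehat m'(s_0)$ then yield
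\begin{equation}\label{linear}
\sqrt n\big(\widehat m(s_*)-m(s_*)\big)=\sqrt n\big(\widehat m(s_0)-m(s_0)\big)+o_P(1).
\end{equation}
As $2^{-b}\le1/n$, the left side is a function of $R_n$ up to $o_P(1)$.

\medskip\noindent\emph{Step 2: the event $\{p_*=1/2\}$.}
Let $u\in V^\perp$ and $Y_n=e^{iG_n(u)}-e^{-\|u\|^2/2}$. Since $V^\perp$ is a linear space, it remains to show that $\E[Y_n\phi_n(R_n)]\to0$ for all functions with $|\phi_n|\le1$.

The r.v.\ $\phi_n(R_n)\mathbf 1_{\{p_*=1/2\}}$ is a function of $\widehat m(1/2)$. If $s_0=1/2$, its contribution tends to zero, because the proof of Proposition \ref{exact} shows that $u$ is masked for $\widehat m(1/2)$. If $s_0>1/2$, its contribution tends to zero because $P(p_*=1/2)\to0$. When $g(1/2)>\tau$ we have $P(p_*<1/2)\to0$, and the proof is complete with no upper bound on $b$.

Assume therefore that $g(1/2)\le\tau$, so that $g(s_0)=\tau$, and that $b\le c_0M_n$. With probability tending to one, $\widehat g(s)=\tau$ has a unique root $\bar s$ in $K$. Put
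$$W=\big(\bar s,\widehat m_1(\bar s),\dots,\widehat m_{k-1}(\bar s)\big).$$
When $\bar s$ exists, $p_*<1/2$ is equivalent to $\bar s>1/2$, and in that case $s_*=\bar s$ and $\widehat m_0(s_*)=\tau$. Hence $\phi_n(R_n)\mathbf 1_{\{p_*<1/2\}}=\chi_n(W)$, where $|\chi_n|\le1$ and $\chi_n$ is constant on each open cube of the grid $2^{-b}\Z^k$. We set $\chi_n=0$ when its argument is undefined. We must prove that $\E[Y_n\chi_n(W)]\to0$.

\medskip\noindent\emph{Step 3: smoothing.}
Let $\eta=2^{-b}/n$, which satisfies the condition of Lemma \ref{local} for large $n$. Let $Z=(Z_0,\dots,Z_{k-1})$ have density $\kappa$ and be independent of the sample. Let $\widetilde s$ be the root in $K$ of $\widehat g(s)+\eta Z_0=\tau$, if there is one, and put
$$\widetilde W=\big(\widetilde s,\widehat m_1(\widetilde s)+\eta Z_1,\dots,\widehat m_{k-1}(\widetilde s)+\eta Z_{k-1}\big).$$
Then $\widetilde W=(s,y)$ if and only if $\eta Z=(\tau,y)-\widehat m(s)$. By a change of variables, for bounded measurable $\chi$ on $K\times\R^{k-1}$,
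$$\E\big[e^{iG_n(u)}\chi(\widetilde W)\big]=\int\chi\,q_u,\qquad
q_u(s,y)=\E\big[e^{iG_n(u)}\,\widehat g'(s)\,\kappa_\eta\big((\tau,y)-\widehat m(s)\big)\big].$$
In particular, $|q_u|\le q_0$ and $\int q_0\le1$. For $A>0$, let $\mathcal B_n$ be the set of points $(s,y)$ such that
$$s\notin F_n,\qquad|s-s_0|\le A/\sqrt n,\qquad|y_j-m_j(s_0)|\le A/\sqrt n\quad(1\le j<k).$$

Replacing $\widehat g'(s)$ by $\gamma=g'(s_0)$ changes $q_u$ by $o(1)$ in $L^1(\mathcal B_n)$. Indeed, the change is at most the expectation of
$$\int_{|s-s_0|\le A/\sqrt n}|\widehat g'(s)-\gamma|\,\kappa^0_\eta(\tau-\widehat g(s))\,ds,$$
where $\kappa_\eta^0$ is the density of $\eta Z_0$. Fix $\varepsilon>0$. By Hoeffding's inequality and the bound on $\widehat g''$, for large $n$ we have $|\widehat g'-\gamma|\le\varepsilon\widehat g'$ on the range of integration, outside an event of probability at most $2e^{-c_\varepsilon n}$. Outside this event the integral is at most $\varepsilon$, by substitution. On the event it is at most $C/\eta=e^{o(n)}$.

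The set $\mathcal B_n$ has volume $O(n^{-k/2})$, so Lemma \ref{local} gives
\begin{equation}\label{box}
\int_{\mathcal B_n}\big|q_u-e^{-\|u\|^2/2}\,\bar q\,\big|\to0,\qquad
\bar q(s,y)=\gamma n^{k/2}\varphi\big(\sqrt n((\tau,y)-m(s))\big).
\end{equation}
In the variables $t=\sqrt n(s-s_0)$ and $v_j=\sqrt n(y_j-m_j(s_0))$, the density $\bar q$ converges locally uniformly to $\gamma\varphi((0,v)-tm'(s_0))$. This limit is a probability density, because $m_0'(s_0)=\gamma$. Since $F_n$ has measure $o(n^{-1/2})$, we get $\lim_{A\to\infty}\lim_n\int_{\mathcal B_n}\bar q=1$. By \eqref{box} with $u=0$, the mass of $q_0$ outside $\mathcal B_n$ is arbitrarily small for large $A$ and $n$, and so is that of $|q_u|$. Therefore
\begin{equation}\label{smoothed}
\big|\E[Y_n\chi_n(\widetilde W)]\big|\le\int\big|q_u-e^{-\|u\|^2/2}q_0\big|\to0.
\end{equation}

\medskip\noindent\emph{Step 4: removing the smoothing.}
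Both $W$ and $\widetilde W$ exist with probability tending to one. Since $\widehat g'\ge N_1/n$ and $\widehat m'$ is bounded on $K$, we have $\widetilde W-W=O_P(\eta)$. The points of $\mathcal B_n$ within distance $\sqrt n\,\eta=2^{-b}/\sqrt n$ of a face of the grid have volume $O(n^{-(k+1)/2})$, because $2^{-b}\le1/n$. By \eqref{box} with $u=0$ and the bound $\bar q\le Cn^{k/2}$, the probability that $\widetilde W$ is such a point tends to zero. Letting $A\to\infty$, we see that $W$ and $\widetilde W$ lie in the same open cube with probability tending to one. So \eqref{smoothed} also holds for $W$, and $u$ is masked.\qed

\subsection*{Proof of Proposition \ref{upper}}
\emph{Step 1: the height of the sample.}
We show that $P(\log H(N)\le CM_n)\to1$ for some $C=C(a,c_2)$. Write $M=M_n$. Apply $\log t\le t/w+\log w$ with $t=x_i-x_{i-1}$ and $w=(1+x_i/M)^2$. Since
$$\sum_i(x_i-x_{i-1})(1+x_i/M)^{-2}\le\sum_{x\ge0}(1+x/M)^{-2}\le1+M,$$
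we obtain
$$\log H(N)\le1+M+\sum_x\phi_x(N_x),$$
where $\phi_x(0)=0$ and $\phi_x(j)=\log(2j)+2\log(1+x/M)$ for $j\ge1$.

Let $\epsilon=1/(2+a)$ and $\mu_x=nf(x)\le c_2(M/(1+x))^{1+a}$. We have $\log^2(2j)\le Cj^\epsilon$ for $j\ge1$, and $\E[N_x^\epsilon]\le\min(\mu_x^\epsilon,\mu_x)$. Thus
$$\sum_x\E[\phi_x(N_x)^2]\le C\sum_{x\le M}\Big(\frac M{1+x}\Big)^{\frac{1+a}{2+a}}+C\sum_{x>M}\Big(\frac Mx\Big)^{1+a}\log^2\Big(1+\frac xM\Big)\le CM.$$
As $\phi_x\le\phi_x^2/\log2$, the mean of $\sum_x\phi_x(N_x)$ is at most $CM$. For $x\ne y$, the conditional law of $N_y$ given $N_x=j$ is stochastically decreasing in $j$. The functions $\phi_x$ are increasing, so the summands have nonpositive covariances and the variance is also at most $CM$. Chebyshev's inequality gives the claim.

\medskip\noindent\emph{Step 2: the set $\mathcal T$.}
In this step histograms are deterministic. A histogram is determined by its gaps and counts, so summing over all sizes gives
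\begin{equation}\label{kraft}
\sum_NH(N)^{-2}=\sum_{q\ge1}\Big(\frac14\cdot\frac{\pi^2}6\cdot\frac{\pi^2}6\Big)^q<\infty.
\end{equation}
Also, $H(N)\ge n$ if $N$ has size $n$. Fix an integer $r\ge1$ and a compact interval $K\subset\,]0,1[$ with rational endpoints. For histograms $N,N'$ of the same size $n$ with $H(N')\le H(N)$, put $Q(z)=\sum_x(N_x-N'_x)z^x$, $\delta=H(N)^{-5r}$ and
$$\Omega(N,N')=\Big\{s\in K:\ |Q(s)|\le\delta,\ \max_{1\le j\le r}|Q^{(j)}(s)|>1\Big\}.$$
Constants in this step depend only on $r$ and $K$.

Fix $1\le j\le r$. Since $|Q^{(j+1)}|\le Cn$ on $K$, we can cut $K$ into at most $Cn$ intervals on each of which $Q^{(j)}$ varies by at most $1/2$. Consider one of them on which $|Q^{(j)}|$ exceeds $1$ somewhere, so that $|Q^{(j)}|\ge1/2$ throughout. If $\{|Q|\le\delta\}$ has measure $l>0$ in this interval, it contains $j+1$ points of the interval at mutual distances at least $l/(j+1)$. The divided difference of $Q$ at these points has absolute value at least $1/(2\,j!)$ and at most $C\delta l^{-j}$. So $l\le C\delta^{1/j}\le C\delta^{1/r}$.

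It follows that $\Omega(N,N')$ has measure at most
$$CnH(N)^{-5}\le CH(N)^{-2}H(N')^{-2}.$$
The same bound holds for its image under $s\mapsto n^{-1}\sum_xN_xs^x$, since this map is Lipschitz on $K$ with a constant independent of $N$. By \eqref{kraft} and the Borel--Cantelli lemma, almost every $\tau$ lies in only finitely many of these images. Let $\mathcal T$ be the union, over all $r$ and $K$, of the exceptional null sets.

\medskip\noindent\emph{Step 3: decoding.}
Let $\tau\notin\mathcal T$ and $\tau>g(1/2)$, and choose $K\subset\,]1/2,1[$ with rational endpoints and $s_0$ in its interior. By construction $|s^\sharp-s_*|\le2^{-b_n}$ and $H(N^\sharp)\le H(N)$. With probability tending to one, both $s_*$ and $s^\sharp$ lie in $K$, so that $\widehat m_0(s_*)=\widehat m_0^\sharp(s^\sharp)=\tau$. By Step 1, if $b_n\ge CrM_n$ with $C=C(a,c_2)$ large enough, we also have $b_n\ge(5r+2)\log_2H(N)$ with probability tending to one.

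On these events, for large $n$, the polynomial $Q$ of the pair $(N,N^\sharp)$ satisfies
$$|Q(s_*)|=n\big|\widehat m_0^\sharp(s^\sharp)-\widehat m_0^\sharp(s_*)\big|\le C_Kn2^{-b_n}\le H(N)^{-5r}.$$
The finitely many pairs excluded in Step 2 have bounded size. Hence, for large $n$, $s_*\notin\Omega(N,N^\sharp)$, and so $|Q^{(j)}(s_*)|\le1$ for $0\le j\le r$. Now $n(\widehat m_j(s_*)-\widehat m_j^\sharp(s_*))$ is the value of $(z\,d/dz)^jQ$ at $s_*$, and is therefore bounded. Replacing $s_*$ by $s^\sharp$ in $\widehat m_j^\sharp$ costs $O(2^{-b_n})$. This proves (i).

If $b_n/M_n\to\infty$, then (i) and \eqref{linear} show that, for every $k$, the elements of $V_k(s_0)$ are visible from $[p_*]_{b_n}$. Moreover,
\begin{equation}\label{dense}
\bigcup_{k\ge1}V_k(s)\ \text{ is dense in }L^2_0\qquad\text{for every }s\in\,]0,1[.
\end{equation}
Indeed, if $u\in L^2_0$ is orthogonal to this union, then the function $\sum_xf(x)u(x)z^x$, analytic in the unit disc, vanishes at $s$ with all its derivatives, and so $u=0$. Lemma \ref{projection} with $V=L^2_0$ gives (ii).\qed

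\subsection*{Proof of Proposition \ref{euler}}
The length of a polynomial is the sum of the absolute values of its coefficients. We use Theorem 4(2) of \cite{NW}: if $\mathcal R\in\Z[y]$ is nonzero, has degree at most $D$ and has length at most $L$, with $L\ge3$, then
\begin{equation}\label{measure}
|\mathcal R(e)|\ge\exp\big(-1.3\cdot10^5\,D^2(\log L+D)\big).
\end{equation}
Work on the event $\{p_*<1/2\}$, whose probability tends to one, and let $D=\max_iX_i\ge1$. Suppose that a histogram $N'\ne N$ of size $n$, supported in $\{0,\dots,D\}$, produces the same $[p_*]_b$. Its level $1-s'$ is also less than $1/2$, so $\sum_xN'_xs'^x=n/e$ and $|s'-s_*|\le2^{-b}$. The polynomial $Q(z)=\sum_x(N_x-N'_x)z^x$ is nonzero and vanishes at $1$, so its degree lies between $1$ and $D$. It satisfies $|Q(s_*)|\le nD2^{-b}$.

Let $\mathcal R(y)\in\Z[y]$ be the resultant in $z$ of $yn\widehat g(z)-n$ and $Q(z)$. Up to a nonzero constant it is $\prod_\alpha(yn\widehat g(\alpha)-n)$, the product being over the roots of $Q$. Hence $\mathcal R(0)\ne0$ and $\deg\mathcal R\le D$. The Sylvester matrix has at most $2D$ rows, and in each row the lengths of the entries add up to at most $2n$. So $\mathcal R$ has length at most $(2n)^{2D}$.

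Now put $y=e$, and add to the last column $s_*^j$ times the column $j$ places before it, for each $j\ge1$. The entries of the last column become $s_*^i(en\widehat g(s_*)-n)=0$ in the rows of the first polynomial, and $s_*^iQ(s_*)$ in the $D$ rows of the second. Expanding along this column gives
$$|\mathcal R(e)|\le nD^2(4n)^{2D}2^{-b}.$$
With \eqref{measure}, this forces $b\le CD^3\log n$ for $n\ge2$ and an absolute constant $C$. By (A2), $D=O_P(n^{1/a})$, so the probability that such an $N'$ exists tends to zero. Thus $N$ is recovered with probability tending to one. Every element of $L^2_0$ is then visible, and Lemma \ref{projection} applies.\qed

\subsection*{Proof of Proposition \ref{stable}}
We have $\log g(s)=\sum_{j\ge1}\nu_j(s^j-1)$, where
$$\nu_j=\frac{\lambda a}{j!}\prod_{i=1}^{j-1}(i-a)>0,\qquad\sum_j\nu_j=\lambda.$$
So $X$ has the law of $\sum_jj\omega_j$, where the $\omega_j$ are independent Poisson r.v.s with means $\nu_j$. Each $f_\theta(x)$ is a finite sum of probabilities of configurations $(\omega_j)$, and is therefore positive and smooth in $\theta$. The function $g$ is analytic off $[1,\infty[$ and equals $1-\lambda(1-z)^a+O(|1-z|^{2a})$ near $1$. The transfer theorem of \cite{FO} gives the known asymptotics $f(x)\sim\lambda ax^{-1-a}/\Gamma(1-a)$ (see also \citealp{Christoph}). This proves (A2).

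The score of $X$ is the conditional expectation, given $X$, of the score $\sum_j\omega_j\nabla\log\nu_j-(0,1)^\top$ of the configuration. Locally uniformly in $\theta$, $\nu_j=O(j^{-1-a})$ and $\nabla\log\nu_j=O(\log(1+j))$. Both scores thus have locally bounded fourth moments. By the Cauchy--Schwarz inequality, the series defining the Fisher information converges locally uniformly, so the information is continuous in $\theta$. Lemma 7.6 of \cite{vdV} now gives (A1). In particular, $D_k(s)$ is the derivative in $\theta$ of $m_\theta(s)=\E_\theta[\psi_s(X)]$, because $\psi_s$ is bounded.

Take $k=2$ and write \eqref{estimator} as $\widehat\theta=F(s_*,\widehat m(s_*))$. The function $F$ is smooth near $(s_0,m(s_0))$, and $F(s,m_\theta(s))=\theta$ for all $s$ and $\theta$. Differentiating in $\theta$ shows that $D_2(s_0)$ is invertible, and that its inverse is the derivative of $F$ in the second argument at $(s_0,m(s_0))$. Since $\theta_0=F(s_*,m(s_*))$, \eqref{linear} gives
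$$\sqrt n(\widehat\theta-\theta_0)=D_2(s_0)^{-1}\sqrt n\big(\widehat m(s_0)-m(s_0)\big)+o_P(1).$$
The limiting covariance matrix is $J_2(s_0)^{-1}$, and regularity follows from Le Cam's third lemma. Truncation with $b_n\ge\log_2n$ changes $\widehat\theta$ by $O_P(1/n)$. The convergence $J_k(s_0)\to I$ follows from \eqref{dense}.

It remains to prove that $I-J_2(s_0)$, which is positive semidefinite, is positive definite. Suppose that $h^\top(I-J_2(s_0))h=0$. Then $h^\top\ell(x)=\alpha_0+(\alpha_1+\alpha_2x)s_0^x$ for some constants $\alpha_i$. Multiplying by $f(x)z^x$ and summing gives, for $t=1-z\in\,]0,1[$,
$$e^{-\lambda t^a}\big(\alpha_0+h_2t^a+h_1\lambda t^a\log t\big)=-\alpha_1g(s_0z)-\alpha_2s_0z\,g'(s_0z).$$
The right side is analytic at $t=0$. The left side is $\alpha_0+h_1\lambda t^a\log t+O(t^a)$, so $h_1=0$. The left side then equals
$$\sum_{j\ge0}\frac{(-\lambda)^j}{j!}\Big(\alpha_0-\frac{jh_2}\lambda\Big)t^{ja},$$
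and analyticity forces $\alpha_0=jh_2/\lambda$ whenever $ja\notin\Z$. There are infinitely many such $j$, because $0<a<1$. Hence $h_2=0$.\qed

\subsection*{Proof of Corollary \ref{cor}}
Part (i) follows from Proposition \ref{lower} with $k=2$, the remark after it, and Proposition \ref{stable}.

For (ii), Proposition \ref{upper}(i) with $r=k-1$ gives $\widehat m^\sharp(s^\sharp)=\widehat m(s_*)+O_P(1/n)$, and $|s^\sharp-s_*|\le2^{-b_n}$. So $\theta^\sharp=\widehat\theta+O_P(1/n)$. By \eqref{linear} and Taylor's formula in $\theta$,
$$\widehat m^\sharp(s^\sharp)-m_{\theta^\sharp}(s^\sharp)=\widehat m(s_0)-m(s_0)-D_k(s_0)(\theta^\sharp-\theta_0)+o_P(n^{-1/2}).$$
The matrices in \eqref{onestep} are continuous in $(\theta,s)$, and $J_k(s_0)\ge J_2(s_0)$ is nonsingular. Hence
$$\sqrt n(\widetilde\theta_k-\theta_0)=J_k(s_0)^{-1}D_k(s_0)^\top\Gamma_k(s_0)^{-1}\sqrt n\big(\widehat m(s_0)-m(s_0)\big)+o_P(1).$$
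This gives asymptotic normality with covariance matrix $\Sigma_k$, and regularity by Le Cam's third lemma. The remaining claims follow from the last sentence of Proposition \ref{stable}. The same argument proves (iii), since by Proposition \ref{euler} the decoded histogram equals $N$ with probability tending to one.\qed

\end{document}
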